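# In the Worst Case, Only a Θ(1/D) Fraction of Urban Air Mobility Throughput Is Available on Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** The throughput of an Urban Air Mobility (UAM) network is the demand at which waiting times stop being finite. An on-demand service needs them to be short. We determine, up to a constant factor, how much of the throughput can be offered with short waits in the worst case. The model has $N$ fixed routes, unit-capacity sectors, no airborne holding and one request per flight. Each route shares at most $D$ sectors with other routes. If vehicles are always available, first-come first-serve scheduling has mean waiting time at most $4D$ in every network, up to a fraction $1/(4D)$ of the throughput. Conversely, there is a constant $C$ such that, for $0<\varepsilon<1$ and $D\ge C/\varepsilon^2$, some arbitrarily large networks force a mean waiting time of at least $N^{1-\varepsilon}/2$ at a fraction $C/(\varepsilon^2D)$ of the throughput. This holds for every policy, even one with unlimited vehicles, unlimited computation and knowledge of all future requests. The exponent is nearly optimal, and polynomial waiting times occur below the throughput already for $D=3$. The networks are specially constructed and have junctions of unbounded degree.

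## I. Introduction

UAM is meant to serve trips when they are requested. This separates it from commercial air traffic flow management, where flights are known in advance [2]. Pooladsanj, Savla and Ioannou [1] formulated conflict-free takeoff scheduling for this setting. They proposed the VertiSync policy and analyzed its throughput, that is, the demand threshold at which waiting times start to grow without bound. In their Los Angeles case study, VertiSync has much shorter waits than First-Come First-Serve (FCFS) scheduling.

Throughput does not say how long the waits are below the threshold. A timetable that ignores the requests also attains the maximum throughput, but its passengers may wait for a time proportional to the number of routes. This raises a basic question: *how much of the throughput can be used if waiting times must not grow with the size of the network?*

Three lines of work in queuing theory and algorithms bear on this question.

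- **Policies with delay guarantees.** Max-weight scheduling maximizes throughput in switched networks [3]. In an input-queued switch, where each request needs two resources, logarithmic delay is possible at every load below one [4]; see [5] for recent progress. Greedy scheduling has size-independent delay on a fraction of the throughput region [6].
- **Lower bounds on delay.** Under a complexity assumption, efficient policies cannot combine high throughput with low delay in general networks [7]. Unconditional lower bounds for general sets of schedules appear in [8].
- **Hardness of packing.** When each request needs $D$ resources, the largest set of compatible requests is hard to approximate within a factor of order $D$ [9], [10].

These results leave open whether, for bounded $D$, a planner with enough computing power could offer nearly all of the throughput with short waits. We show that it cannot. To our knowledge, no unconditional polynomial lower bound on waiting time was known when both $D$ and the load are fixed.

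The contributions of this paper are as follows:

1. We construct networks in which every policy has nearly linear waiting time at a fraction $O(1/D)$ of the throughput (Theorem 2).
2. We show that the fraction and the waiting time are both essentially tight when vehicles are always available. FCFS has bounded waits up to a fraction $1/(4D)$, and a timetable has waits linear in $N$ at any fixed load below one and fixed flight time (Theorem 1 and Proposition 1).
3. We show that three shared sectors per route can force polynomial waits at a fixed load below one (Theorem 3).

The construction uses several existing ideas. The affine-plane gadget is due to Lee, Svensson and Thiery [10], and the random sparsification follows [10], [11]. Lemma 3 is a variant of the local decoding results for direct product tests in [12], [13]; we prove it with the weighted majority algorithm [14]. Lemma 2 is an instance of a known paradox of infinite expectations [15], [16]. Ruzsa–Szemerédi graphs provide a related obstruction for matchings in graphs [17], [18]. Theorem 1 extends bounds of the type in [6] to unequal flight times.

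Section II gives the model, Section III states the results, and Section IV concludes. All proofs are in the appendices.

## II. Problem Formulation

We write $[n]=\{1,\dots,n\}$. The restriction of a vector $w$ to a set $X$ of coordinates is $w|_X$.

### A. UAM Network Structure

The airspace is divided into sectors, as in [1]. There is a set $P$ of $N$ routes, each a sequence of at most $L$ distinct sectors. Takeoff and landing pads count as sectors.

A *conflict point* of a route is a sector that it shares with another route. If it shares none, we call its first sector a conflict point. Every route has at most $D$ conflict points. There is no limit on the number of routes through a sector.

### B. Operational Constraints

Time is discrete. A flight advances one sector per step and cannot hold in the air. A schedule is *conflict-free* if no sector ever contains two flights. Each flight carries at most one request.

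**Assumption 1.** A charged vehicle is available for every scheduled takeoff.

This assumption is needed for the upper bounds on waiting time. The lower bounds use only that schedules are conflict-free. They therefore remain valid under any further constraints on the fleet, batteries or pad separation.

### C. Demand and Performance Metrics

At each step $t\ge1$, route $p$ receives a request with probability $\lambda_p$, independently of everything else. The system starts empty. The *wait* of a request is its takeoff time minus its request time. Let $Q_p(t)$ be the number of outstanding requests on route $p$ after step $t$. Following Little's law, we define the *mean waiting time* as

$$
\overline W=\frac1{\|\lambda\|_1}\limsup_{T\to\infty}\frac1T\sum_{t\le T}\sum_{p\in P}\mathbb E[Q_p(t)].
$$

A *policy* is any rule that produces a conflict-free schedule. It may be randomized and may depend on all past and future requests.

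Let $\mathcal S_H$ be the set of vectors that count the takeoffs on each route in a conflict-free schedule with takeoff times in $[H]$. The *throughput region* is

$$
\mathcal C=\bigcap_{H\ge1}\frac1H\operatorname{conv}(\mathcal S_H).
$$

The *load* of a demand $\lambda\ne0$ is the least $\rho$ with $\lambda\in\rho\,\mathcal C$. Proposition 1 below confirms that load one is the throughput threshold.

**Example 1.** Suppose that routes meet only at pads, that takeoff and landing pads are separate, and that all flight times are equal. Then $D=2$ and the network is an input-queued switch. A mean wait of $O(\log N)$ is achievable at every fixed load below one [4].

## III. Network-Wide Scheduling

### A. Two Reference Policies

The first policy is a random timetable. It works in cycles, and draws the schedule for each cycle without looking at the requests.

**Proposition 1.** *If some policy has $\overline W<\infty$, then the load is at most one. Under Assumption 1, for every demand of load $\rho<1$ there is a random timetable with*

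$$
\overline W\le \frac{12NL}{\rho(1-\rho)^2}.
$$

*Proof.* See Appendix A.

**Definition 1 (FCFS Policy).** Requests are processed in order of arrival, with ties broken by a fixed order on the routes. Each request reserves the earliest takeoff time, at or after its arrival, that conflicts with no earlier reservation.

**Theorem 1.** *Under Assumption 1, in every network and for every demand of load at most $1/(4D)$, the FCFS policy has $\overline W\le4D$.*

*Proof.* See Appendix A.

This bound depends neither on the number of routes nor on the flight times.

### B. Fundamental Limit on Waiting Time

The main result shows that, in the worst case, no policy can raise the load in Theorem 1 by more than a constant factor.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon<1$ and $D\ge C/\varepsilon^2$. For arbitrarily large $N$ there are a network with $N$ routes, at most $D$ conflict points per route and $L\le2D+1$, and a vector $\lambda^*\in\mathcal C$ with equal entries, such that the following holds.*

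*For every $\rho\in(0,1]$ and every policy, at demand $\rho\lambda^*$ the expected long-run fraction of requests that wait fewer than $N^{1-\varepsilon}$ steps is at most*

$$
\frac{C}{2\varepsilon^2\rho D}.
$$

*In particular, $\overline W\ge N^{1-\varepsilon}/2$ whenever $\rho\ge C/(\varepsilon^2D)$.*

*Proof.* See Appendices B and C.

For fixed $D$ and load below one, Proposition 1 gives $\overline W=O(N)$ in these networks. Thus the exponent cannot be raised above one.

The next result shows that one more conflict point than in Example 1 is enough for polynomial waits.

**Theorem 3.** *There is an absolute constant $\rho_0<1$ with the following property. For arbitrarily large $N$ there are a network with $N$ routes, $D=3$ and $L=13$, and a vector $\lambda^*\in\mathcal C$, such that every policy has $\overline W\ge N^{1/5000}$ at demand $\rho\lambda^*$ for all $\rho\in[\rho_0,1]$.*

*Proof.* See Appendices B and C.

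**Corollary 1.** *Under Assumption 1, let $\rho^*(D)$ be the supremum of the values $\rho$ for which the optimal mean waiting time is bounded uniformly over all networks with at most $D$ conflict points per route and all demands of load at most $\rho$. Then*

$$
\frac1{4D}\le\rho^*(D)\le\frac{4C}{D},\qquad \rho^*(3)<1.
$$

*Proof.* Combine Theorems 1 and 3 with Theorem 2 for $\varepsilon=1/2$. For $D<4C$, the upper bound follows from $\rho^*(D)\le1$. ∎

**Remark 1.** The throughput in Theorem 2 does not depend on an unlimited fleet. The demand $\lambda^*$ corresponds to a timetable that flies each route once every $K$ steps, where $K\to\infty$ with $N$. Give each route a private return route. Then one vehicle per route can fly this timetable, including rebalancing and any fixed recharging time.

### C. Structure of the Worst-Case Networks

A *route system* is a finite family of nonempty sets of *points*, with repetitions allowed. We call the sets routes. A *matching* is a family of pairwise disjoint routes. The system has $\nu$ *levels* if each point has a level in $[\nu]$ and no route contains two points of the same level.

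Such a system gives a network with $D\le\nu$ and $L=2\nu+1$. Sector $2i$ of a route is its point of level $i$, if it has one, and all its other sectors are private. Flights with different takeoff times never meet. Flights with the same takeoff time are conflict-free exactly when they form a matching. In particular, every average of indicator vectors of matchings lies in $\mathcal C$.

**Definition 2.** A route system is *$(K,s,h,J)$-rigid* if:

- its routes are partitioned into $K$ matchings of size $s$, called *groups*;
- for every matching, some set of at most $J$ groups contains all but at most $h$ of its routes.

**Example 2.** If routes in different groups always intersect, the system is $(K,s,0,1)$-rigid. A step can then serve only one group. When every route has rate $1/K$, a group needs order $K$ steps to collect order $s$ requests. However, creating these intersections one pair at a time takes order $N$ conflict points per route.

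The core of the paper is that nearly the same behavior is possible with a bounded number of conflict points.

**Proposition 2.** *There are absolute constants $C_1$ and $k_0\ge2$ with the following property. Fix an integer $k\ge k_0$ and let $q=2^{8k}$. For every sufficiently large multiple $m$ of $8$, with $n=2^{500m}$, there is a route system with at most $C_1q$ levels that is $(K,s,h,J)$-rigid for*

$$
K=2^{m/8},\qquad s=\frac{qn}{256},\qquad h=3n,\qquad J=q^2(m+1)^{8k}.
$$

*Each route is a disjoint union of three* parts, *one from each of three families. Every part has at least two points, and the sizes of all the parts sum to $O_k(n)$.*

*Proof.* See Appendix C.

Groups are indexed by strings $w\in\{\pm1\}^m$, and a route depends on only a bounded number of bits of its string. Conflicts force most routes in a matching to agree approximately, on those bits, with one of a few decoded strings. Agreement on a few bits would normally say little about $w$. We therefore split $w$ into three heavy-tailed shares, each with a distribution that does not depend on $w$. Outside a small exceptional set, agreement at the large entries of the shares then implies agreement on most of $w$.

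## IV. Conclusion

In the worst case, takeoff scheduling has two demand thresholds. Waiting times become unbounded in time at the throughput. They become unbounded in the network size at a fraction $\Theta(1/D)$ of it. With enough vehicles, FCFS reaches the second threshold up to a constant factor, and neither optimization nor advance booking can do better in general.

The constants in the construction are very large, and we make no claim about any particular city. It remains to find the sharp constant in Corollary 1, and to identify conditions on route design under which the two thresholds coincide.

## Appendix A: Proofs of Proposition 1 and Theorem 1

### Proof of Proposition 1

Suppose that $\overline W<\infty$ and fix $H$. Then $\mathbb E\|Q(T)\|_1/T\to0$ along some sequence of multiples $T$ of $H$. Cut $[T]$ into windows of length $H$. The expected count vector of passenger flights, averaged over the windows, lies in $\operatorname{conv}(\mathcal S_H)$ and tends to $H\lambda$. Hence $\lambda\in\mathcal C$.

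Now let $\lambda=\rho\lambda^*$ have load $\rho<1$. The convex set $\mathcal C$ contains zero and every unit vector, so minimality of $\rho$ gives $\|\lambda^*\|_1\ge1$. Put $\eta=1-\rho$ and $H=\lceil2L/\eta\rceil$.

Use cycles of length $H+L$. In the first $H$ steps of each cycle, fly an independently drawn conflict-free schedule with mean count vector $H\lambda^*$. The last $L$ steps clear the airspace.

Fix a route with $\lambda_p>0$. Let $a$ and $b$ be its numbers of requests and takeoffs in a cycle. Then

$$
\mathbb E b-\mathbb E a\ge\eta H\lambda_p^*/2,\qquad \mathbb E a^2+\mathbb E b^2\le3H^2\lambda_p^*.
$$

Its queue lengths at the starts of successive cycles satisfy $Q'\le(Q-b)^++a$. Therefore

$$
\mathbb E[Q'^2]-\mathbb E[Q^2]\le3H^2\lambda_p^*-\eta H\lambda_p^*\,\mathbb E[Q].
$$

Summing over cycles bounds the average of $\mathbb E[Q]$ by $3H/\eta$. Arrivals within a cycle add at most $\mathbb Ea\le H$. The average queue length is thus at most $4H/\eta\le12L/\eta^2$. Sum over the routes and divide by $\|\lambda\|_1\ge\rho$. ∎

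### Proof of Theorem 1

A schedule with takeoffs in $[H]$ sends at most $H+L$ flights through any sector. Letting $H\to\infty$ shows that the total request rate through each sector is at most the load, and hence at most $1/(4D)$.

Let $w(p,t)$ be the wait that a request on route $p$ at time $t$ would receive. It depends only on requests processed earlier, so it is independent of whether this request is made. The *nominal time* of a request at a sector is the time at which it would occupy that sector with no wait.

Fix $(p,t)$ and a conflict point $r$ of $p$, and let $t_r$ be the nominal time of $(p,t)$ at $r$. Define:

- $B_r$, the number of earlier requests whose nominal time at $r$ is less than $t_r$ and whose reserved time there is at least $t_r$;
- $A_r(j)$, the number of all requests whose nominal time at $r$ is in $[t_r,t_r+j)$;
- $Y_r=\sup_{j\ge0}\big(A_r(j)-j/(2D)\big)$.

Since $e-1<2$, the process $\exp(A_r(j)-j/(2D))$ is a supermartingale. Thus $\mathbb P(Y_r\ge y)\le e^{-y}$ and $\mathbb EY_r\le1$.

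Each of the $w=w(p,t)$ rejected takeoff times is blocked by a reservation at a conflict point of $p$. A reservation at a given point blocks only one takeoff time. Hence

$$
w\le\sum_r\big(B_r+A_r(w)\big)\le\sum_r(B_r+Y_r)+\frac w2. \tag{1}
$$

Let $\omega=\max_p\sum_{t\le T}\mathbb E[w(p,t)]$, which is finite. For fixed $p$ and $r$, a request with wait $w'$ is counted in $B_r$ for at most $w'$ values of $t$. So $\sum_{t\le T}\mathbb EB_r\le\omega/(4D)$.

Summing (1) over $t\le T$ gives $\omega/2\le\omega/4+DT$, that is, $\omega\le4DT$. The expected total wait of the requests made by time $T$ is at most $\|\lambda\|_1\omega$, and the theorem follows. ∎

## Appendix B: Proofs of Theorems 2 and 3

We deduce both theorems from Proposition 2.

**Lemma 1.** *Consider a $(K,s,h,J)$-rigid system with $J\ln K\le h/2$ and all request rates at most $1/K$. Let $W=\lfloor hK/(4Js)\rfloor$. Among the routes that receive a request during a given interval of $W$ steps, the largest matching has expected size at most $2h$.*

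*Proof.* Let $n_g$ be the number of requests in group $g$ during the interval. Then $\mathbb Ee^{n_g}\le e^{2sW/K}$, so Jensen's inequality gives $\mathbb E\max_gn_g\le\ln K+2sW/K$. By rigidity, the matching has size at most $h+J\max_gn_g$. ∎

Call a flight *prompt* if it carries a request that waited fewer than $W$ steps. By Lemma 1, every policy has at most $2h$ prompt flights per step in expectation, whatever it knows about the future.

### Proof of Theorem 2

Let $d=\lceil4000/\varepsilon\rceil$, and take the largest $k$ for which $q=2^{8k}$ satisfies $dC_1q\le D$. If $C$ is large enough, then $k\ge k_0$. Also $q>D/(256dC_1)$.

Take $d$ disjoint copies of the system in Proposition 2, on disjoint sets of levels. Number the routes of each group from $1$ to $s$. For each $(g_1,\dots,g_d)\in[K]^d$ and $i\in[s]$, form a new route as the union, over the copies $j$, of route $i$ of group $g_j$.

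A matching of new routes restricts to a matching in each copy. Hence the new system is $(K^d,s,dh,J^d)$-rigid. It has at most $D$ levels, and

$$
N=sK^d=\frac q{256}\,2^{(d+4000)m/8}.
$$

Let $\lambda^*_p=K^{-d}$ for all $p$. This vector is the average of the groups, so it lies in $\mathcal C$.

Since $J^d$ is polynomial in $m$, Lemma 1 applies for large $m$, with $W\ge2^{dm/8}/\operatorname{poly}(m)$. As $d/(d+4000)>1-\varepsilon$, we have $W\ge N^{1-\varepsilon}$ for large $m$.

Requests arrive at total rate $\rho s$. The long-run fraction that wait fewer than $W$ steps is therefore at most

$$
\frac{2dh}{\rho s}=\frac{1536\,d}{\rho q}\le\frac{1536\cdot256\,C_1d^2}{\rho D}\le\frac C{2\varepsilon^2\rho D}
$$

for a suitable absolute $C$. Every other request stays outstanding for at least $W$ steps. This gives the bound on $\overline W$. ∎

### Proof of Theorem 3

Apply Proposition 2 with $k=k_0$, and take $W$ from Lemma 1. Note that $s\ge8h$.

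For each part $b=\{r_1,\dots,r_z\}$, create *cycle points* $c_1,\dots,c_{2z}$, with indices modulo $2z$, and a *port* $o_b$. The new system has three kinds of routes:

- *on-routes* $\{c_{2i-1},c_{2i},r_i\}$ for $i\in[z]$;
- *off-routes* $\{c_{2i},c_{2i+1}\}$ for $i\in[z]$, where the route with $i=z$ also contains $o_b$;
- for each original route, a *main route* made of the ports of its three parts.

Every route has at most three points. Six levels suffice: odd cycle points, even cycle points, original points, and the three families of ports.

Extend the main routes of each group by the on-routes of the parts that the group uses and the off-routes of all other parts. This gives a matching that covers every cycle point. Let $\lambda^*\in\mathcal C$ be the average of these $K$ matchings. Each main route has rate $1/K$, and each cycle point has total rate one.

The number $\Gamma$ of cycle points is $O(n)$. We can therefore choose an absolute $\rho_0\in[3/4,1)$ with $(1-\rho_0)\Gamma\le h$. Let $\rho\ge\rho_0$.

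Fix a horizon $T$. Let $yT$ be the expected number of requests made in $[T]$ that are not carried by a prompt flight in $[T]$. Each route contains at most two cycle points. So, on average, the prompt flights of a step leave at most $(1-\rho)\Gamma+2y\le h+2y$ cycle points uncovered.

If the prompt flights of a step cover the whole cycle of a part, they include either all its on-routes or all its off-routes. The second case is impossible when a main flight uses its port. Hence the prompt main flights whose three cycles are fully covered correspond to a matching of the original system. By Lemma 1, their expected number is at most $2h$.

Every other prompt main flight can be charged to a different uncovered cycle point, because each port carries at most one flight. On average there are at least $\rho s-y$ prompt main flights per step. Therefore

$$
6h-y\le\rho s-y\le2h+(h+2y),
$$

so $y\ge h=3n$.

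The total request rate is at most $s+\Gamma=O(n)$. Letting $T\to\infty$ shows that a constant fraction of the requests wait at least $W$ steps. Finally, $N=sK+\Gamma$ and $W=N^{1/4001-o(1)}$, which proves the theorem for large $m$. ∎

## Appendix C: Proof of Proposition 2

Set $\alpha=10^{-4}$ and $\delta=10^{-2}$. Lemma 3 provides an absolute constant $\gamma>0$. We then fix an integer $R$ with $\gamma\alpha R/2\ge30$ and $\delta^2R/136\ge30$. Throughout, $k$ is large in terms of these constants, and $m$ is large in terms of $k$.

### 1) Splitting a string into three shares

**Lemma 2.** *There are integer random variables with $\xi_1+\xi_2+\xi_3=1$ such that each $\xi_\sigma$ is symmetric about zero, has entropy at most four bits, and satisfies $\mathbb P(|\xi_\sigma|>v)\le4/v$ for all $v>0$.*

*Proof.* Let $Z,Z'$ be independent, each equal to $2^j$ with probability $2^{-j-1}$ for $j\ge0$. Each has entropy two bits, and $\mathbb P(Z>v)\le1/v$. Using a fair coin, let $(Z_1,Z_2)$ be $(2Z,1)$ or $(1,2Z)$. Both $Z_1$ and $Z_2$ have the law of $Z$. Take

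$$
\xi_1=Z_1-Z',\qquad\xi_2=Z_2-Z',\qquad\xi_3=2(Z'-Z).
$$

These sum to one. Each is once or twice a difference of two independent copies of $Z$, which gives the other claims. ∎

### 2) Decoding a string from local labels

Put $u=k/(m+3k)$. An *anchor* is a random pair $(A,S)$ with $S\subseteq A\subseteq[m]$. Each coordinate independently lies in $S$ with probability $u$ and in $A\setminus S$ with probability $2u$.

A *probe* is a random set $E\subseteq[m]$ that contains each coordinate independently with probability $k/m$. For an independent anchor and probe, $\mathbb E|A\cup E|\le4k$. The Chernoff bound then gives $\mathbb P(|A\cup E|>8k)\le e^{-k}$.

**Lemma 3.** *There is an absolute $\gamma>0$ such that the following holds for large $k$. For each $X\subseteq[m]$, let $\mu_X$ be any distribution on $\{\pm1\}^X$. Draw an independent anchor and probe, and then draw $F\sim\mu_{A\cup E}$ and $G\sim\mu_S$ independently. There are strings $w^*(A,S,a)\in\{\pm1\}^m$, indexed by anchors and by $a\in\{\pm1\}^A$, for which the event*

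$$
F|_S=G\quad\text{and}\quad \#\{l\in E:F_l\ne w^*_l(A,S,F|_A)\}>\alpha k \tag{2}
$$

*has probability at most $e^{-\gamma k}$.*

*Proof.* Let $X=A\cup E$ and $\beta=\alpha/8$. Form $V$ by adding each element of $A\setminus S$ to $S$ according to a fair coin. A coordinate lies in each of the four sets $S$, $V\setminus S$, $A\setminus V$ and $X\setminus A$ with probability $u$.

Consequently, given $(V,X,F)$, the set $S$ is a uniform subset of $V$, and $A\setminus V$ is a uniform subset of $X\setminus V$. Also, the law of $F|_V$ given $(V,S,G)$ depends only on $V$. Call this law $\bar\mu_V$.

For $a\in\{\pm1\}^V$ and $l\in[m]$, define the prediction

$$
g(V,a,l)=\operatorname{sign}\ \mathbb E_{b\sim\bar\mu_{V\cup\{l\}}}\Big[b_l\,2^{-\#\{i\in V:\ i<l,\ b_i\ne a_i\}}\Big],
$$

with $\operatorname{sign}0=1$. It does not depend on whether $l\in V$. For $l\in X$, let $e_l$ be the indicator of $g(V,F|_V,l)\ne F_l$. Write $e(Y)=\sum_{l\in Y}e_l$.

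*Errors inside $V$.* Start with the weights $\bar\mu_V(b)$. Go through $l\in V$ in increasing order, and halve the weight of every $b$ with $b_l\ne F_l$. Whenever $e_l=1$, at least half of the current weight is halved. The final total weight $\Phi$ is therefore at most $(3/4)^{e(V)}$.

Let $\phi=\bar\mu_V\{b:b|_S=F|_S\}$ and $\tau=(3/4)^{\beta k/2}$. Since $S$ is a uniform subset of $V$, we have $\mathbb E[\phi\mid V,X,F]=\Phi$. Markov's inequality gives

$$
\mathbb P\big(e(V)>\beta k,\ \phi\ge\tau\big)\le\tau.
$$

Given $(V,S,G)$, the event $F|_S=G$ has probability $\bar\mu_V\{b:b|_S=G\}$. On that event, this number equals $\phi$. Hence $\mathbb P(F|_S=G,\ \phi<\tau)\le\tau$.

*Errors outside $V$.* Condition on $(V,X,F)$ with $|X|\le8k$. Then $e(X\setminus A)-e(A\setminus V)$ is a sum of at most $8k$ independent fair signs. By Hoeffding's inequality, it exceeds $\beta k$ with probability at most $\exp(-\beta^2k/16)$.

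*Averaging over the coins.* Let $\mathcal B$ be the event that $F|_S=G$, $|X|\le8k$, and at least one of

$$
e(V)\le\beta k,\qquad e(X\setminus A)\le e(A\setminus V)+\beta k
$$

fails. We have shown that $\mathbb P(\mathcal B)\le\zeta:=2\tau+\exp(-\beta^2k/16)$.

Condition on $(A,S,X,F,G)$, so that only the coins remain random. Except with probability $8\zeta/\beta$, the conditional probability of $\mathcal B$ is at most $\beta/8$. Suppose that this holds, that $F|_S=G$, and that $|X|\le8k$. With expectations over the coins,

$$
\mathbb E\,e(V)\le2\beta k,\qquad \mathbb E\,e(X\setminus A)\le\mathbb E\,e(A\setminus V)+2\beta k.
$$

For $l\in A\setminus S$, the error $e_l$ does not depend on the coin of $l$. Thus $\mathbb E\,e(A\setminus V)=\mathbb E\,e(V\setminus S)\le2\beta k$, and so $\mathbb E\,e(X\setminus A)\le4\beta k$.

Set $w^*_l(A,S,a)=a_l$ for $l\in A$. For $l\notin A$, let $w^*_l(A,S,a)$ be a majority value of $g(V,a|_V,l)$ over the coins. Each error of $w^*$ has $\mathbb Ee_l\ge1/2$, so there are at most $8\beta k=\alpha k$ errors on $E$.

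The probability of (2) is therefore at most $8\zeta/\beta+e^{-k}$. This is at most $e^{-\gamma k}$ for an absolute $\gamma>0$ and all large $k$. ∎

### 3) The construction

Choose a set of *codewords* in $\{\pm1\}^m$ with pairwise Hamming distances greater than $m/4$. A Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of all strings. Greedy selection thus gives at least $e^{m/8}$ codewords.

**Types.** Let $\kappa=8m/(Rk)$. For a codeword $w$, consider the following experiment.

1. Draw $R$ independent anchors $(A_r,S_r)$.
2. For each coordinate $l$, draw an independent triple from Lemma 2, and put $x_{\sigma,l}=w_l\xi_{\sigma,l}$. Then $x_1+x_2+x_3=w$. Obtain $y_\sigma$ from $x_\sigma$ by replacing each entry of absolute value greater than $\kappa$ with zero.
3. For each $\sigma$, draw $R$ mutually independent probes $E_{\sigma,1},\dots,E_{\sigma,R}$ whose union contains every $l$ with $|x_{\sigma,l}|>\kappa$.

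Step 3 is possible because

$$
\mathbb P(|\xi_\sigma|>\kappa)\le\frac{Rk}{2m}\le1-(1-k/m)^R.
$$

We generate the probe memberships of $l$ from $|x_{\sigma,l}|$ and fresh randomness.

The experiment produces three *types*

$$
\theta_\sigma=\big(\sigma,\ (A_r,S_r)_{r\le R},\ (E_{\sigma,j})_{j\le R},\ y_\sigma\big),\qquad\sigma=1,2,3.
$$

By the symmetry of $\xi_\sigma$, **the law of each single type does not depend on $w$.** Write $\pi(\theta)$ for the probability of type $\theta$.

The entries of $y_\sigma$ are independent, symmetric and bounded by $\kappa$. Their variance is at most $\int_0^\kappa2v\,(4/v)\,dv=8\kappa$. For every fixed $v\in\{\pm1\}^m$, Bernstein's inequality gives

$$
\mathbb P\big(|\langle v,y_\sigma\rangle|>\delta m\big)\le2e^{-\delta^2m/(17\kappa)}\le2e^{-30k}. \tag{3}
$$

A type is *retained* if $\pi(\theta)\ge1/n$ and all its sets $A_r\cup E_{\sigma,j}$ have size at most $8k$. A type has entropy at most $4m+O_k(\log m)\le5m$ bits. Applying Markov's inequality to $-\log_2\pi(\theta_\sigma)$ gives

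$$
\mathbb P(\theta_\sigma\text{ is not retained})\le\frac1{100}+R^2e^{-k}. \tag{4}
$$

**Sites and blocks.** For each $X\subseteq[m]$ with $|X|\le8k$, create

$$
n_X=\big\lceil n\big(\mathbb P(S=X)+\mathbb P(A\cup E=X)\big)\big\rceil
$$

*sites* with *domain* $X$. There are at most $3n$ sites, and $\min_Xn_X\to\infty$ as $m\to\infty$. A *label* of a site is an element of $\{\pm1\}^X$, so a site has at most $q$ labels. Give each site an independent uniform color in $[10^4R^4]$.

For each retained type $\theta$, create $\lceil qn\pi(\theta)\rceil\le2qn\pi(\theta)$ *blocks*. For each $(r,j)\in[R]^2$, a block selects one site with domain $A_r\cup E_{\sigma,j}$ and one site with domain $S_r$. All selections are uniform and independent. By the choice of $n_X$, each site is selected at most $6R^2q$ times in expectation.

**Points and parts.** Choose a prime $\ell$ between $10^4R^4q$ and $2\cdot10^4R^4q$. A site is *overloaded* if it is selected more than $\ell$ times.

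Every site that is not overloaded receives its own copy of the plane $\mathbb F_\ell^2$. The elements of these planes are the points of the route system. At each such site, assign distinct slopes to its labels and distinct intercepts to its selections. The level of a point is the pair formed by the color of its site and its first coordinate. There are $10^4R^4\ell\le C_1q$ levels, with $C_1$ absolute.

Take a codeword $w$ and a block with no overloaded site. Each selection of the block, at a site with domain $X$, determines a line. This line has the intercept of the selection and the slope of the label $w|_X$. The union of these $2R^2$ lines is the *part* of the block for $w$.

A block gives rise to at most $q^{2R^2}$ different parts, and there are at most $6qn$ blocks. The sizes of all the parts therefore sum to $O_k(n)$. The index $\sigma$ divides the parts into three families.

**Routes.** For each codeword $w$, run $qn/128$ independent trials. A trial runs the experiment above and chooses a uniform block of each of its three types. We discard the trial in any of the following cases.

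- (a) One of its types is not retained. By (4), this has probability at most $3/100+3R^2e^{-k}$.
- (b) Some $|\langle w,y_\sigma\rangle|$ exceeds $\delta m$. By (3), this has probability at most $6e^{-30k}$.
- (c) Another trial for $w$ chooses one of its blocks. A trial chooses a given block with probability at most $1/(qn)$, so this has probability at most $3/128$.
- (d) Two of its $6R^2$ selections are the same site or have the same color. This has probability at most $18R^4\big(1/\min_Xn_X+10^{-4}R^{-4}\big)\le1/100$.
- (e) One of its sites is overloaded. Given the trial's own selections, each of its sites is selected at most $6R^2q+6R^2\le12R^2q$ times in expectation. So this has probability at most $72R^4q/\ell\le1/100$.

Each remaining trial gives a route, namely the union of the parts of its three blocks for $w$. By (d), these parts are disjoint and the points of the route have distinct levels.

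A trial is discarded with probability at most $1/8$. Hence a codeword loses more than half of its trials with probability at most $1/4$. With probability at least $1/2$, therefore, at least half of the codewords have at least $s=qn/256$ routes. In that case we keep $K=2^{m/8}$ of these codewords, and exactly $s$ routes for each. These are the groups.

Within a group, the blocks are distinct by (c), and all routes use the same label at any common site. Their lines at that site are thus distinct and parallel. So each group is a matching.

### 4) Few blocks are exceptional

Fix a labeling $f$ of all the sites. For $|X|\le8k$, let $\mu_X$ be the law of the label of a uniform site with domain $X$. Define the other $\mu_X$ arbitrarily, and take the strings $w^*$ from Lemma 3. They depend on $f$ but not on the selections made by the blocks.

An anchor is *good* if the conditional probability of (2), given the anchor, is at most $e^{-\gamma k/2}$. By Markov's inequality, an anchor is not good with probability at most $e^{-\gamma k/2}$.

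A pair $(r,j)$ *fails* in a block if (2) holds for its anchor, its probe and the labels of its two selected sites. A block is *exceptional* if it has no good anchor, or if its first good anchor $(A_r,S_r)$ satisfies one of the following:

- the pair $(r,j)$ fails for more than $\alpha R$ values of $j$;
- $|\langle w^*(A_r,S_r,a),y_\sigma\rangle|>\delta m$ for some $a\in\{\pm1\}^{A_r}$.

Draw a type $\theta_\sigma$, and draw the labels of its selections independently from the laws $\mu_X$. Given the anchors, the $R$ failure events for a fixed $r$ are independent. The vector $y_\sigma$ is independent of the anchors, so (3) applies to each of the at most $q$ strings $w^*(A_r,S_r,a)$. The probability of being both retained and exceptional is therefore at most

$$
e^{-\gamma kR/2}+2^Re^{-\gamma\alpha kR/2}+2qe^{-30k}\le q^{-3}.
$$

It follows that the expected number of exceptional blocks is at most $6n/q^2$.

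For fixed $f$, different blocks are exceptional independently. So the probability that at least $3n$ blocks are exceptional is at most

$$
\frac{(6n/q^2)^{3n}}{(3n)!}\le\Big(\frac{2e}{q^2}\Big)^{3n}.
$$

There are at most $q^{3n}$ labelings. With probability at least $1-(2e/q)^{3n}>1/2$, **every** labeling has at most $3n$ exceptional blocks. Fix an outcome with this property in which the groups of Step 3 also exist.

### 5) Rigidity

Consider any matching. Two lines with different slopes meet, so its routes use the same label at every common site. Its routes also use distinct blocks, because two lines of the same selection have the same intercept and hence meet.

Extend the labels of the matching to a labeling $f$. By Step 4, all but at most $3n$ routes of the matching have no exceptional block. Take such a route, with codeword $w$.

Its three blocks have the same anchors, and so the same first good anchor $(A,S)$. Put $v=w^*(A,S,w|_A)$. Every label on the route is a restriction of $w$, so the condition $F|_S=G$ in (2) holds for each pair that uses this anchor. If such a pair does not fail, then $w$ and $v$ differ in at most $\alpha k$ coordinates of its probe.

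In each block, at most $\alpha R$ of these pairs fail, and every probe has size at most $8k$. Hence $w$ and $v$ differ in at most

$$
3\,(R\cdot\alpha k+\alpha R\cdot8k)=27\alpha Rk
$$

coordinates of the union of the route's probes.

The vector $z=w-y_1-y_2-y_3$ is supported on this union, and its entries are bounded by $3\kappa+1\le4\kappa$. By (b), $|\langle w,y_\sigma\rangle|\le\delta m$. Since the blocks are not exceptional, also $|\langle v,y_\sigma\rangle|\le\delta m$. Therefore the Hamming distance satisfies

$$
\begin{aligned}
2\operatorname{dist}(w,v)&=\langle w-v,w\rangle=\sum_{\sigma=1}^3\langle w-v,y_\sigma\rangle+\langle w-v,z\rangle\\
&\le6\delta m+8\kappa\cdot27\alpha Rk=(6\delta+1728\alpha)\,m<\frac m4.
\end{aligned}
$$

So $w$ is within distance $m/8$ of $v$, and at most one codeword has this property.

The number of triples $(A,S,a)$ with $|A|\le8k$ is at most $q^2(m+1)^{8k}=J$. For the labeling $f$, there are thus at most $J$ possible strings $v$. All but at most $h=3n$ routes of the matching therefore lie in at most $J$ groups. ∎
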